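\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\def\R{\mathbb{R}}
\def\P{{\mathcal P}}
\def\N{{\mathcal N}}
\newcommand{\proofpart}[2]{\par\medskip\noindent\emph{Step #1: #2.}\ }
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\allowdisplaybreaks

\title{The Number of Equilibria of Quantized Discrete-time Mean-field Games under Discounted Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A discounted mean-field game whose value iteration contracts in the Wasserstein metric has one stationary equilibrium. We ask how many equilibria its finite-state approximations have. On a compact state space quantized with mesh $1/n$, and under the contraction assumptions of Ayd{\i}n and Saldi, they all lie within $O(1/n)$ of the true one. There is exactly one for large $n$ if, in addition, the transition kernel and its gradient in the action are Lipschitz in total variation, with any finite constant. When the finite model rounds finitely many shocks, however, errors in the count can persist at every fine resolution. We study this for smooth, nondegenerate games with regeneration, in which actions select among transition regimes and agents interact through a finite-dimensional aggregate. The number of equilibria, averaged over shifts of the aggregate, converges to a limit given by a ratio of two determinants, whatever the grids. For one-dimensional games of this kind, with smooth additive noise and a unique equilibrium whose feedback slopes are below one, we also find the limit law of the count when the transition probabilities on a fine grid are simulated and the sample size grows. This law is geometric, with a possible atom at zero.
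\end{abstract}

\section{Introduction}

The subject of this paper is the number of stationary equilibria of the finite models that approximate a discounted mean-field game (MFG). Such an equilibrium consists of a state-measure and a policy, where the policy is a best response to the measure and leaves it invariant. On a continuous state space it is computed by rounding the states to a grid. One would like to read off from the finite model whether the game has one equilibrium, several, or none. We give a condition under which this reading is correct, and we compute its error for a class of games in which it can fail.

MFGs go back to Huang, Malham\'e and Caines \cite{HMC} and to Lasry and Lions \cite{LL}. The discrete-time discounted model on general spaces is developed in \cite{SBR}. Anahtarci, Kariksiz and Saldi \cite{AKS} showed that a value iteration, which updates the value function and the state-measure together, contracts when certain Wasserstein--Lipschitz constants are small. Later work on contraction conditions and on finite-horizon approximation includes \cite{ABS,AB}.

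Our starting point is the paper of Ayd{\i}n and Saldi \cite{AS}. They weaken the condition of \cite{AKS} and apply the quantization scheme of \cite{SYL} to MFGs. To transfer uniqueness to the quantized games, they give the grid the discrete metric and assume that the Lipschitz constants of the kernel \emph{in total variation} satisfy the contraction condition \cite[Assumption 2 and Lemma 6]{AS}. Their Remark~5 explains why the estimates break down in the original metric. This raises the question of whether the extra assumption belongs to the proof or to the finite models themselves. We show that the size of the total variation constants is irrelevant, but that without such regularity both existence and uniqueness can be lost.

Effects of this kind have been seen in computations with other schemes. Lyasoff \cite{Ly} reports a discretized heterogeneous-agent model in which the market-clearing level falls inside a jump of aggregate demand, also after the grid is refined. An example with several discrete equilibria appears in \cite{SC}. Error bounds for quantized contractive chains, without control or interaction, are given in \cite{SSM}. We know of no earlier limit theorem for the number of equilibria of a quantized MFG.

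Two counting results are close to ours in method. Nutz, San Martin and Tan \cite{NST} study the expected number of equilibria of an optimal stopping game as the number of \emph{players} grows. Nair, Shepp and Klass \cite{NSK} show that the number of crossings of an empirical distribution function with a fixed one is asymptotically a sum of geometric variables. Our Section~\ref{sec:law} follows their strategy of local Poisson approximation and renewal theory. In our setting many empirical distributions enter nonlinearly, through a Bellman equation and an invariant measure, so the jumps have different sizes and may have both signs.

\subsection{Contributions}

The state space is compact throughout.

\begin{itemize}
\item[1.] In Theorem~\ref{thm:loc}, we use only the Wasserstein assumptions of \cite[Theorem 1]{AS}. After $t$ steps, value iteration on a grid of mesh $1/n$ is within $C(r^t+1/n)$ of the true equilibrium, where $r<1$. This holds whether or not the iteration converges.

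\item[2.] In Theorem~\ref{thm:unique}, we assume also that the kernel and its gradient in the action are Lipschitz in total variation with an arbitrary constant $B$. For $n\ge CB$, the quantized game then has exactly one equilibrium, and value iteration converges to it linearly.

\item[3.] In Theorem~\ref{thm:mean}, we consider smooth games with regeneration and a finite-dimensional aggregate (Assumption~\ref{as:agg}), and finite models that round finitely many shocks. On average over shifts of the aggregate, and under a nondegeneracy condition, each true equilibrium accounts in the limit for
\[
\mathsf R=\frac{|\det(I-D_1\Psi)|}{|\det(I-D\Phi)|}
\]
equilibria of the finite model. Here $D\Phi$ is the response of the aggregate to itself, and $D_1\Psi$ is the same response with the destinations of the agents held fixed. In Example~\ref{ex:atoms}, which satisfies the hypotheses of \cite[Theorem 1]{AS}, $\mathsf R$ can be less than one or arbitrarily large.

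\item[4.] In Theorem~\ref{thm:law}, we treat one-dimensional games with smooth additive noise and simulated transition probabilities (Assumptions~\ref{as:agg} and~\ref{as:noise}). On each fine grid, as the sample size grows, the count converges to a geometric law with a possible atom at zero. For monotone feedback, with weak control and weak dependence on the current state, Corollary~\ref{cor:geom} shows that the limit of these laws under grid refinement depends on $\mathsf R$ alone.
\end{itemize}

\section{Mean-field Games and Their Quantization}

Let $(X,d)$ be a compact metric space, $A$ a compact convex subset of a Euclidean space, and $\beta\in(0,1)$. The cost $c:X\times A\times\P(X)\to[0,M]$ is continuous, and the kernel $p:X\times A\times \P(X)\to\P(X)$ is weakly continuous. We write $W_1$ for the Wasserstein distance, $\|\cdot\|$ for the supremum norm, and $\|\sigma\|_{TV}=\sup_{\|u\|\le1}|\int u\,d\sigma|$. Put $\bar V=M/(1-\beta)>0$ and, for bounded Borel $V$,
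\[
F(x,a,V,\mu)=c(x,a,\mu)+\beta\int_X V(y)\,p(dy|x,a,\mu).
\]
The value function $V_\mu$ is the solution of $V_\mu=\min_aF(\cdot,a,V_\mu,\mu)$.

\begin{definition}
A pair $(\pi,\mu)$ is a stationary equilibrium if each $\pi(\cdot|x)$ is supported on the minimizers of $F(x,\cdot,V_\mu,\mu)$ and $\mu=\iint p(\cdot|x,a,\mu)\,\pi(da|x)\,\mu(dx)$.
\end{definition}

We count equilibria by their state-measures. Requiring optimality only from the initial law $\mu$, as in \cite{AS}, gives the same state-measures.

\begin{assumption}\label{as:W}
There are constants $L_1,K_1,K_F\ge0$, $L_2,\rho>0$ and $K_2\in[0,1)$ with the following properties. Here $L=L_2/(1-\beta K_2)$, $\kappa=K_F/\rho$, and $\mathcal V$ is the set of $L$-Lipschitz functions $X\to[0,\bar V]$.
\begin{itemize}
\item[a)] For all values of the arguments,
\begin{align*}
|c(x,a,\mu)-c(x',a,\mu')|&\le L_2d(x,x')+L_1W_1(\mu,\mu'),\\
W_1(p(\cdot|x,a,\mu),p(\cdot|x,a',\mu'))&\le K_1(|a-a'|+W_1(\mu,\mu')),\\
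W_1(p(\cdot|x,a,\mu),p(\cdot|x',a',\mu))&\le K_2(d(x,x')+|a-a'|).
\end{align*}
\item[b)] For $V\in\mathcal V$, the function $F(x,\cdot,V,\mu)$ is differentiable and $\rho$-strongly convex.
\item[c)] For $V,V'\in\mathcal V$,
\[
|\nabla_aF(x,a,V,\mu)-\nabla_aF(x',a,V',\mu')|\le K_F\big(d(x,x')+\|V-V'\|+W_1(\mu,\mu')\big).
\]
\item[d)] The following matrix has spectral radius $r_0<1$:
\[
\mathsf G=\begin{pmatrix}\beta&L_1+\beta LK_1\\ \kappa K_1&(1+\kappa)(K_1+K_2)\end{pmatrix}.
\]
\end{itemize}
\end{assumption}

Parts a)--c) are \cite[Assumption 1]{AS} with weight one, written for $V=Q_{\min}$. Part d) says that the diagonal entries of $\mathsf G$ are below one and $\det(I-\mathsf G)>0$. These are the conditions $k<1$ and $k_1<k_2$ of \cite[Theorem 1]{AS}. By that theorem, the nominal game has a unique equilibrium. We denote its value function by $V_*\in\mathcal V$, its policy by $f_*:X\to A$, and its state-measure by $\mu_*$.

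A \emph{quantizer of mesh $1/n$} is a Borel map $T_n$ from $X$ onto a finite set $X_n\subset X$ that fixes $X_n$ and satisfies $d(x,T_nx)\le1/n$. For each $y\in X_n$, choose a probability measure $\nu_y$ on the cell $T_n^{-1}(y)$. As in \cite{AS}, the \emph{quantized game} has state space $X_n$ and data
\[
c_n(y,a,\mu)=\int c(z,a,\mu)\,\nu_y(dz),\qquad p_n(\cdot|y,a,\mu)=\int T_n\star p(\cdot|z,a,\mu)\,\nu_y(dz),
\]
where $\star$ denotes the pushforward and $\P(X_n)$ is viewed as a subset of $\P(X)$. The counterpart of $F$ is $F_n(y,a,v,\mu)=\int F(z,a,v\circ T_n,\mu)\,\nu_y(dz)$.

An \emph{orbit} of value iteration starts from any $v_0:X_n\to[0,\bar V]$ and $\mu_0\in\P(X_n)$, and satisfies
\[
v_{t+1}=\min_aF_n(\cdot,a,v_t,\mu_t),\qquad \mu_{t+1}=\iint p_n(\cdot|y,a,\mu_t)\,\pi_t(da|y)\,\mu_t(dy),
\]
where $\pi_t$ is any policy supported on the minimizers. The equilibria of the quantized game are the constant orbits.

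\section{Localization and Uniqueness of Quantized Equilibria}

In this section $h=1/n$ and $r\in(r_0,1)$ is fixed. Constants $C$ depend only on $r$, $\beta$, $M$, the diameter of $X$ and the constants of Assumption~\ref{as:W}.

The functions $v\circ T_n$ are in general discontinuous, so parts b) and c) do not apply to them directly. The next lemma shows that c) nevertheless controls them.

\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[i)] Under Assumption~\ref{as:W}, the map $a\mapsto\beta\int u\,dp(\cdot|x,a,\mu)$ is $K_F\|u\|$-Lipschitz for every bounded Borel $u$.
\item[ii)] Let $G$ be differentiable and $\rho$-strongly convex on $A$, with minimizer $a'$. If $E$ is $\eta$-Lipschitz, then every minimizer $a$ of $G+E$ satisfies $|a-a'|\le\eta/\rho$.
\end{itemize}
\end{lemma}

\begin{proof}
i) If $u$ is Lipschitz, apply c) to $\bar V/2+tu$ and $\bar V/2$, which lie in $\mathcal V$ for small $t>0$. This gives the claim for such $u$. Lipschitz functions determine the total variation norm, so $\beta\|p(\cdot|x,a,\mu)-p(\cdot|x,a',\mu)\|_{TV}\le K_F|a-a'|$, which gives the general case.

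ii) Optimality gives $\langle\nabla G(a),a'-a\rangle\ge-\eta|a-a'|$ and $\langle\nabla G(a'),a-a'\rangle\ge0$. Adding these and using strong convexity, we get $\rho|a-a'|^2\le\eta|a-a'|$.
\end{proof}

By ii) and c), the policy $f_*$ is $\kappa$-Lipschitz.

\begin{theorem}\label{thm:loc}
Under Assumption~\ref{as:W}, every orbit of every quantized game of mesh $1/n$ satisfies
\[
\|v_t\circ T_n-V_*\|+W_1(\mu_t,\mu_*)+|a-f_*(x)|\le C(r^t+1/n)
\]
for all $t\ge0$, $x\in X$ and $a$ in the support of $\pi_t(\cdot|T_nx)$. In particular, every equilibrium of the quantized game is within $C/n$ of the nominal one.
\end{theorem}

\begin{proof}
Put $e_t=\|v_t\circ T_n-V_*\|$ and $w_t=W_1(\mu_t,\mu_*)$. For $x\in X$, let
\[
E(a)=F_n(T_nx,a,v_t,\mu_t)-F(x,a,V_*,\mu_*).
\]
Cells have diameter at most $2h$, and $L_2+\beta LK_2=L$. Bounding $|E|$ by a) therefore gives
\[
e_{t+1}\le\beta e_t+(L_1+\beta LK_1)w_t+2Lh .
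\]
Apply Lemma~\ref{lem:basic}-i) to $v_t\circ T_n-V_*$, and c) to $V_*$. This shows that $E$ is $K_F(e_t+w_t+2h)$-Lipschitz. Hence every minimizer $a$ satisfies $|a-f_*(x)|\le\kappa(e_t+w_t+2h)$.

We now modify the formula for $\mu_{t+1}$ in stages. Removing $T_n$ costs at most $h$ in $W_1$. Replacing $\nu_y$ by $\delta_y$ costs at most $K_2h$. Replacing the arguments $(a,\mu_t)$ of $p$ by $(f_*(y),\mu_*)$ costs at most $K_1(\kappa(e_t+w_t+2h)+w_t)$. The resulting kernel $p(\cdot|y,f_*(y),\mu_*)$ is $K_2(1+\kappa)$-Lipschitz in $y$ and fixes $\mu_*$. Thus, componentwise,
\[
(e_{t+1},w_{t+1})^{\top}\le\mathsf G\,(e_t,w_t)^{\top}+Ch\,(1,1)^{\top}.
\]
Iterating this inequality proves the theorem.
\end{proof}

To reduce this cluster of equilibria to one point, we add a regularity assumption. It contains no smallness requirement.

\begin{assumption}\label{as:TV}
There is $B<\infty$ with the following property. For every Borel $u$ with $\|u\|\le1$, the function $I_u(x,a,\mu)=\int u\,dp(\cdot|x,a,\mu)$ is differentiable in $a$, and both $I_u$ and $\nabla_aI_u$ are $B$-Lipschitz for the metric $d(x,x')+|a-a'|+W_1(\mu,\mu')$.
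\end{assumption}

\begin{theorem}\label{thm:unique}
Under Assumptions~\ref{as:W} and~\ref{as:TV}, there is $C$ such that every quantized game of mesh $1/n$ with $n\ge CB$ has exactly one equilibrium. If $v^n$ and $\mu^n$ are its value function and state-measure, every orbit satisfies $\|v_t-v^n\|+W_1(\mu_t,\mu^n)\le Cr^t$.
\end{theorem}

\begin{proof}
\proofpart{1}{A metric on the grid}
Let $d_h(y,y')=d(y,y')+2h\,1_{\{y\ne y'\}}$, and let $W^h$ be the associated Wasserstein distance on $\P(X_n)$. Metrics with a jump at zero are familiar from coupling arguments for Markov chains \cite{EM}. Here the jump is matched to the mesh. We have $W_1\le W^h\le W_1+2h$, and $\nu_y,\nu_{y'}$ admit a coupling under which $d(z,z')\le d_h(y,y')$. Moreover,
\begin{equation}\label{eq:push}
W^h(T_n\star\sigma,T_n\star\sigma')\le W_1(\sigma,\sigma')+2h\|\sigma-\sigma'\|_{TV}.
\end{equation}
Indeed, some $W_1$-optimal coupling leaves $\sigma\wedge\sigma'$ in place. It moves mass $\frac12\|\sigma-\sigma'\|_{TV}$, and $d_h(T_nz,T_nz')\le d(z,z')+4h$.

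\proofpart{2}{Contraction near the nominal equilibrium}
Let $t_0$ be the least $t\ge0$ with $r^t\le h$. Take two orbits, distinguished by primes, and a time $t\ge t_0$. By Theorem~\ref{thm:loc}, $v_t\circ T_n=V_*+u$ with $\|u\|\le Ch$, so that
\[
F(z,a,v_t\circ T_n,\mu)=F(z,a,V_*,\mu)+\beta I_u(z,a,\mu).
\]
The last term and its gradient in $a$ are $\eta$-Lipschitz, where $\eta=CBh$, and we may take $\eta\ge2Bh$. The same holds for $v_t'$. Put $e=\|v_t-v_t'\|$ and $w=W^h(\mu_t,\mu_t')$. Then
\[
\|v_{t+1}-v_{t+1}'\|\le\beta e+(L_1+\beta LK_1+\eta)w.
\]
If $\eta<\rho$, the functions $F_n(y,\cdot,v_t,\mu_t)$ and $F_n(y',\cdot,v_t',\mu_t')$ are differentiable and $(\rho-\eta)$-strongly convex. By Lemma~\ref{lem:basic}-i), part c) and the coupling of Step 1, their difference has Lipschitz constant at most $(K_F+\eta)(d_h(y,y')+e+w)$. Their minimizers therefore satisfy
\begin{equation}\label{eq:pol}
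|f_t(y)-f_t'(y')|\le\kappa_\eta\,(d_h(y,y')+e+w),\qquad\kappa_\eta=\frac{K_F+\eta}{\rho-\eta}.
\end{equation}
Taking the two orbits equal shows that $f_t'$ is $\kappa_\eta$-Lipschitz for $d_h$.

By \eqref{eq:push}, $p_n$ satisfies the two kernel bounds of a) for $d_h$ and $W^h$, with constants $K_1+\eta$ and $K_2+\eta$. Changing first the kernel and then the measure on which it acts, we obtain
\[
W^h(\mu_{t+1},\mu_{t+1}')\le(K_1+\eta)\big(\kappa_\eta(e+w)+w\big)+(K_2+\eta)(1+\kappa_\eta)w.
\]
So $(e,w)$ is propagated by a nonnegative matrix $\mathsf G_\eta$, which decreases to $\mathsf G$ as $\eta\downarrow0$. Fix $\eta_1\in(0,\rho)$ such that $\mathsf G_{\eta_1}$ has spectral radius below $r$. The requirement $\eta\le\eta_1$ has the form $n\ge CB$.

\proofpart{3}{Convergence}
At time $t_0$ we have $e+w\le Ch\le Cr^{t_0}$. Hence $\|v_t-v_t'\|+W_1(\mu_t,\mu_t')\le Cr^t$ for $t\ge t_0$. For $t<t_0$, the same bound follows from Theorem~\ref{thm:loc}. Comparing an orbit with its shift shows that it is Cauchy, and by \eqref{eq:pol} its policies converge as well. Since $c_n$ and $p_n$ are continuous, the limit is an equilibrium. Comparing an arbitrary orbit with this constant orbit gives the rate and uniqueness.
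\end{proof}

\section{The Mean Number of Equilibria}

We now drop Assumption~\ref{as:TV}. Lemma~\ref{lem:basic}-i) indicates where to look. Under Assumption~\ref{as:W}, an action can reweight the atoms of the kernel but cannot slide them, whereas the mean field can. We therefore study games in which the action sets the probabilities of several transition regimes, and the mean field also moves their destinations. No contraction is assumed in the general results below.

\subsection{Games with a Finite-dimensional Aggregate}

Fix a continuous $g:X\to\R^k$. The agents interact through
\[
m=\xi+\int g\,d\mu ,
\]
where the exogenous shift $\xi\in\R^k$ indexes a family of games.

\begin{assumption}\label{as:agg}
The cost is a continuous function $c(x,a,m)\in[0,M]$, and
\[
p(\cdot|x,a,\mu)=\sum_{j=0}^Jq_j(x,a,m)\,P_j(\cdot|x,m),
\]
with continuous probability weights $q_j$ and weakly continuous stochastic kernels $P_j$. Moreover:
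\begin{itemize}
\item[a)] (Regeneration) $q_0\ge\epsilon>0$, and $P_0$ does not depend on $x$.
\item[b)] (Smoothness) For $u$ in a neighbourhood of $[0,\bar V]^{J+1}$, the minimum
\[
\mathcal H(x,m,u)=\min_{a}\Big[c(x,a,m)+\beta\sum_jq_j(x,a,m)u_j\Big]
\]
is attained at a unique action, at which the weights are denoted by $\hat q_j(x,m,u)$. The functions $\mathcal H$ and $\hat q_j$, and their derivatives of order at most two in $(m,u)$, exist and are jointly continuous.
\end{itemize}
\end{assumption}

Let $Y$ be $X$ or a finite subset of $X$. A tuple $\Gamma=(\Gamma_0,\dots,\Gamma_J)$ of stochastic kernels on $Y$ is \emph{admissible} if $\Gamma_0$ does not depend on the state. Kernels are normed as operators on the bounded Borel functions on $Y$.

\begin{lemma}\label{lem:smooth}
Let Assumption~\ref{as:agg} hold and let $\Gamma$ be admissible. The control problem on $Y$ with cost $c(\cdot,\cdot,m)$ and kernel $\sum_jq_j(\cdot,\cdot,m)\Gamma_j$ has a unique optimal policy, and this policy has a unique invariant law $\mu$. The function $\psi(m,\Gamma)=\int g\,d\mu$ extends to a $C^2$ function near each admissible point. For $m$ in a bounded set, its first and second derivatives at admissible points are bounded independently of $Y$ and $\Gamma$.
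\end{lemma}

\begin{proof}
Write $\Gamma V=(\Gamma_jV)_j$. The value function and the optimally controlled kernel are given by
\begin{equation}\label{eq:V}
V=\mathcal H(\cdot,m,\Gamma V),\qquad\mathsf K=\sum_j\hat q_j(\cdot,m,\Gamma V)\,\Gamma_j .
\end{equation}
The kernel $\mathsf K-\epsilon\Gamma_0$ is nonnegative and has mass $1-\epsilon$. So the only invariant law is $\mu=\epsilon\Gamma_0\sum_{t\ge0}(\mathsf K-\epsilon\Gamma_0)^t$, and
\begin{equation}\label{eq:U}
\psi=\epsilon\Gamma_0U,\qquad\text{where}\quad U=g+(\mathsf K-\epsilon\Gamma_0)U .
\end{equation}
The derivatives in b) are uniformly continuous on compact sets. Hence the right-hand sides of \eqref{eq:V} and \eqref{eq:U} are $C^2$ in $(m,\Gamma,V,U)$, with bounds that do not involve $Y$. At an admissible point, the linearized equations for $V$ and $U$ have inverses of norm at most $1/(1-\beta)$ and $1/\epsilon$. The implicit function theorem gives the extension, and differentiating the equations twice gives the bounds.
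\end{proof}

Write $P(m)=(P_j(\cdot|\cdot,m))_j$. We separate the two roles of the aggregate by setting
\[
\Psi(m,m')=\psi(m,P(m')),\qquad\Phi(m)=\Psi(m,m).
\]
The equilibria of the nominal game correspond bijectively to the solutions of $m=\xi+\Phi(m)$. We write $D_1\Psi$ for the derivative in the first argument.

\begin{definition}
A \emph{sequence of finite models} consists of finite sets $X_n\subset X$ and admissible tuples $P^n(m)$ on $X_n$, Borel in $m$, such that
\[
\max_j\max_{y\in X_n}W_1\big(P^n_j(\cdot|y,m),P_j(\cdot|y,m)\big)\to0
\]
uniformly for $m$ in bounded sets. The $n$th model has cost $c$ and kernel $\sum_jq_jP^n_j$. The models are \emph{rounded} if each map $m\mapsto P^n(m)$ takes finitely many values.
\end{definition}

The quantized games with $\nu_y=\delta_y$ are the finite models $P^n_j=T_n\star P_j$. Suppose that $P_j(\cdot|x,m)$ is the law of a continuous function of $(x,m,\omega)$, where $\omega$ is a shock. If $\omega$ takes finitely many values, these quantized games are rounded. For a general shock, one gets rounded models by first replacing its law by finitely supported laws that converge to it weakly, as in numerical quadrature.

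Put $\Psi_n(m,m')=\psi(m,P^n(m'))$ and $\Phi_n(m)=\Psi_n(m,m)$. The equilibria of the $n$th model correspond to the solutions of $m=\xi+\Phi_n(m)$.

\begin{lemma}\label{lem:conv}
Under Assumption~\ref{as:agg}, $\Psi$ and $D_1\Psi$ are continuous. For every sequence of finite models, $\Psi_n\to\Psi$ and $D_1\Psi_n\to D_1\Psi$ uniformly on bounded sets.
\end{lemma}

\begin{proof}
Let $(m,m')$ range over a compact set. The nominal solutions $V$ and $U$ of \eqref{eq:V} and \eqref{eq:U} are uniform limits of their Picard iterates, so they are continuous in $(x,m,m')$. Thus $\Psi$ is continuous, and these functions form a compact family in $C(X)$. It follows that $(P^n_j-P_j)V$ and $(P^n_j-P_j)U$ tend to zero on $X_n$, uniformly in $(m,m')$.

With norms taken over $X_n$, equation \eqref{eq:V} gives $(1-\beta)\|V_n-V\|\le\beta\max_j\|(P^n_j-P_j)V\|$. Hence the optimal weights converge uniformly. Equation \eqref{eq:U} then gives
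\[
\epsilon\|U_n-U\|\le\|(\mathsf K_n-\epsilon P^n_0)U-(\mathsf K-\epsilon P_0)U\|\to0,
\]
and so $\Psi_n\to\Psi$. By Lemma~\ref{lem:smooth}, difference quotients of step $\delta$ in the first argument approximate $D_1\Psi_n$ and $D_1\Psi$ within $O(\delta)$, uniformly in $n$. This gives the continuity of $D_1\Psi$ and the convergence of $D_1\Psi_n$.
\end{proof}

\subsection{The Determinant Formula}

In a rounded model the destinations stay fixed until they jump. The function $\Phi_n$ is thus close to $\Phi$, while its slope between jumps is close to $D_1\Psi$. The count records the mismatch between these two slopes.

\begin{theorem}\label{thm:mean}
Let Assumption~\ref{as:agg} hold. For a sequence of rounded finite models, let $\N_n(\xi)$ be the number of equilibria of the $n$th model. For every continuous $\chi\ge0$ with compact support,
\begin{equation}\label{eq:det}
\lim_{n\to\infty}\int\chi(\xi)\,\N_n(\xi)\,d\xi=\int\chi(m-\Phi(m))\,|\det(I-D_1\Psi(m,m))|\,dm.
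\end{equation}
If $\Phi$ is locally Lipschitz and $\det(I-D\Phi)\ne0$ almost everywhere, this limit equals $\int\chi\,\bar\N\,d\xi$, where
\[
\bar\N(\xi)=\sum_{m:\;m=\xi+\Phi(m)}\mathsf R(m),\qquad\mathsf R(m)=\frac{|\det(I-D_1\Psi(m,m))|}{|\det(I-D\Phi(m))|}.
\]
\end{theorem}

\begin{proof}
As in the Kac--Rice method, we count solutions by the area formula \cite[Section 3.3]{EG}. For locally Lipschitz $G:\R^k\to\R^k$ and Borel $b\ge0$, it states that
\[
\int b\,|\det DG|\,dm=\int\sum_{m:\,G(m)=\xi}b(m)\,d\xi.
\]
Let $\Gamma^1,\Gamma^2,\dots$ be the finitely many values of $P^n$, taken on the Borel sets $E_1,E_2,\dots$. By Lemma~\ref{lem:smooth}, $G_i(m)=m-\psi(m,\Gamma^i)$ is $C^2$ on all of $\R^k$. We have $\N_n(\xi)=\sum_i\#\{m\in E_i:G_i(m)=\xi\}$. Apply the area formula to each $G_i$ with $b=1_{E_i}\,\chi\circ G_i$, and sum over $i$. This gives the exact identity
\[
\int\chi\,\N_n\,d\xi=\int\chi(m-\Phi_n(m))\,|\det(I-D_1\Psi_n(m,m))|\,dm .
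\]
Since $|\Phi_n|\le\|g\|$, the integrands on the right vanish outside a fixed ball. They converge uniformly by Lemma~\ref{lem:conv}, which proves \eqref{eq:det}. For the last assertion, apply the area formula to $G(m)=m-\Phi(m)$ with $b=\mathsf R\cdot\chi\circ G$.
\end{proof}

If $c$ and the $q_j$ do not depend on $m$, then $D_1\Psi=0$. In that case $\mathsf R=|\det(\partial m/\partial\xi)|$ is the factor by which the equilibrium amplifies an exogenous shift, which economists call the social multiplier.

\begin{corollary}\label{cor:none}
Under all the hypotheses of Theorem~\ref{thm:mean}, let $O\subset\R^k$ be a ball, and let $\bar\N_O$ be the average of $\bar\N$ over $O$. Then the average of $\N_n$ over $O$ tends to $\bar\N_O$, and
\[
\liminf_{n\to\infty}\frac{|\{\xi\in O:\N_n(\xi)=0\}|}{|O|}\ge1-\bar\N_O .
\]
If $\bar\N_O>1$, then for all large $n$ we have $\N_n\ge2$ on a subset of $O$ of positive measure.
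\end{corollary}

\begin{proof}
The measures $\N_n\,d\xi$ converge vaguely to $\bar\N\,d\xi$, which does not charge $\partial O$. So the averages converge. The other claims follow from this and from $1_{\{\N_n=0\}}\ge1-\N_n$.
\end{proof}

\begin{example}\label{ex:atoms}
Let $X=[0,1]$, $A=[-1,1]$, $g(x)=x$ and $0<|s|<2$. Write $[\,\cdot\,]$ for the projection onto $[0,1]$. For a real shock $\omega$, let $P_0$ and $P_1$ be the laws of $[\frac12+\omega]$ and $[\frac12+s(m-\frac12)+\omega]$. Put
\[
c=\tfrac12a^2+1-x,\qquad q_1=1-q_0=\tfrac12+\tau a,\qquad 0<\tau\le\tfrac14 .
\]
For any law of $\omega$, parts a)--c) of Assumption~\ref{as:W} hold with $L_1=0$, $L_2=\rho=1$, and
\[
K_1=\max\{\tau,(\tfrac12+\tau)|s|\},\qquad K_2=\tau,\qquad K_F=\beta\tau\max\{2,L|s|\}.
\]
As $\tau\to0$, the spectral radius of $\mathsf G$ tends to $\max\{\beta,|s|/2\}<1$. The optimal action is $\beta\tau(u_0-u_1)$ for small $\tau$. So Assumptions~\ref{as:W} and~\ref{as:agg} both hold for small $\tau$ and all $\xi$.

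Suppose that $\omega$ is symmetric, and let $\frac12+y(m)$ be the mean of $P_1$. The value function is $-x$ plus a constant. Therefore
\[
\Phi(m)=\tfrac12+\tfrac12y(m)+\beta\tau^2y(m)^2,\qquad D_1\Psi=0,
\]
and $\Phi$ is a contraction for small $\tau$. At $\xi=0$ the equilibrium is $m_*=\frac12$.

Now take $\omega=0$. The quantized games with $\nu_y=\delta_y$ are rounded, and $\mathsf R$ is continuous at $m_*$ with $\mathsf R(m_*)=2/(2-s)$. Let $O$ be a short interval around $\xi=0$, and take any sequence of quantizers. For $s=-1$ and all large $n$, more than $30\%$ of the games in $O$ have no equilibrium after quantization. For $s$ close to $2$, the limiting mean number of equilibria is as large as we please. Thus Theorem~\ref{thm:unique} fails without Assumption~\ref{as:TV}.
\end{example}

\section{The Law of the Number of Equilibria under Simulation}\label{sec:law}

Simulating the transition probabilities produces a rounded model even when the noise is smooth. In one dimension we can then find the whole limit law of the count, for a single game and without averaging over $\xi$.

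\subsection{Construction of the Simulated Games}

\begin{assumption}\label{as:noise}
We have $k=1$ and $X=[0,1]$.
\begin{itemize}
\item[a)] $P_j(\cdot|x,m)$ is the law of $[f_j(x,m)+\omega]$, where $\omega$ has a positive density $\phi\in W^{2,1}(\R)$ and $f_0$ does not depend on $x$. The functions $f_j$, $\partial_mf_j$ and $\partial_m^2f_j$ are continuous. Each $\partial_mf_j$ vanishes everywhere or nowhere, and at least one vanishes nowhere.
\item[b)] The shift $\xi$ is fixed, the nominal game has a unique equilibrium $m_*$, and $\Phi'(m_*)<1$ and $D_1\Psi(m_*,m_*)<1$.
\end{itemize}
\end{assumption}

Let $T_n$ be a nearest-neighbour quantizer of mesh $1/n$, with grid points $x_1<x_2<\cdots$ and midpoints $z_l=(x_l+x_{l+1})/2$. In this section $P^n_j=T_n\star P_j$.

By a), the maps $P(\cdot)$ and $P^n(\cdot)$ are $C^2$ in operator norm, with local bounds independent of $n$. By Lemma~\ref{lem:smooth}, the same holds for $\Psi$ and $\Psi_n$. Together with Lemma~\ref{lem:conv}, this gives $\Psi_n\to\Psi$ in $C^1$ on bounded sets. By b), for large $n$ the quantized game has a unique equilibrium $m_n$, and $m_n\to m_*$. Furthermore,
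\[
\gamma_n:=1-D_1\Psi_n(m_n,m_n)>0,\qquad\bar\gamma_n:=1-\Phi_n'(m_n)>0,\qquad\mathsf R_n:=\gamma_n/\bar\gamma_n\to\mathsf R:=\mathsf R(m_*).
\]
From now on $n$ is this large.

The tuple $P^n(m)$ has one \emph{row} $e=(j,y)$ for each $j\ge1$ and $y\in X_n$, and a single row $e=0$ for $P_0^n$. Let $f_e(m)$ be the corresponding function. For each row, independently, draw $N$ independent shocks $\omega_{e,i}$, to be used for all $m$. Replace the row by the empirical law of the points $T_n[f_e(m)+\omega_{e,i}]$. This defines the admissible tuple $P^{n,N}(m)$ of the \emph{simulated game}. Let $\N_{n,N}$ be its number of equilibria.

As $m$ increases, the samples of a row $e$ with $f_e'\ne0$ cross the midpoints $z_l$. For a crossing type $\alpha=(e,l)$, let $\Delta_\alpha$ be the direction that adds $\operatorname{sgn}(f_e')(\delta_{x_{l+1}}-\delta_{x_l})$ to row $e$. Define
\[
\lambda_\alpha=\phi(z_l-f_e(m_n))\,|f_e'(m_n)|,\qquad\zeta_\alpha=D_\Gamma\psi(m_n,P^n(m_n))\,\Delta_\alpha .
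\]
The derivative of $P^n$ at $m_n$ is $\sum_\alpha\lambda_\alpha\Delta_\alpha$, so $\sum_\alpha\lambda_\alpha\zeta_\alpha=\gamma_n-\bar\gamma_n$. Let $\Pi_\alpha$ be independent Poisson processes of rates $\lambda_\alpha$, and put
\[
Z(t)=\gamma_nt-\sum_\alpha\zeta_\alpha\Pi_\alpha(t),\qquad\theta_n=\Pr\big(Z(t)=0\text{ for some }t>0\big).
\]
The process $Z$ has mean $\bar\gamma_nt$.

\subsection{The Limit Law}

\begin{lemma}\label{lem:levy}
We have $\theta_n<1$. For $x<0$, let $\mathcal Z_x$ be the number of zeros of $x+Z$. As $x\to-\infty$, we have $\Pr(\mathcal Z_x=i)\to\mathsf p_n(i)$, where
\[
\mathsf p_n(0)=1-\mathsf R_n(1-\theta_n),\qquad\mathsf p_n(i)=\mathsf R_n(1-\theta_n)^2\theta_n^{\,i-1}\quad(i\ge1).
\]
If all $\zeta_\alpha\ge0$, then $\theta_n=1-1/\mathsf R_n$. If all $\zeta_\alpha\le0$, then $\theta_n=0$.
\end{lemma}

\begin{proof}
The zeros are isolated, and almost surely none occurs at a jump time. By the strong Markov property,
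\begin{equation}\label{eq:markov}
\Pr(\mathcal Z_x\ge i)=\Pr(\mathcal Z_x\ge1)\,\theta_n^{\,i-1}\qquad(i\ge1).
\end{equation}
Let $\Lambda=\sum_\alpha\lambda_\alpha$ and $S_0=0$, and let $S_i$ be the value of $Z$ at the $i$th jump of $\sum_\alpha\Pi_\alpha$. This is a random walk whose steps have a density and mean $\bar\gamma_n/\Lambda$. Between jumps, $Z$ rises by an exponential amount of mean $\gamma_n/\Lambda$. Hence
\[
E\mathcal Z_x=\sum_{i\ge0}E\,b(-x-S_i),\qquad b(y)=\exp(-\Lambda y/\gamma_n)\,1_{\{y\ge0\}}.
\]
We use the renewal theorem on the line \cite[Section XI.9]{Fe}. For non-arithmetic steps of positive finite mean and directly Riemann integrable $b$, such a sum converges as $x\to-\infty$ to $\int b$ divided by the mean step. Thus $E\mathcal Z_x\to\mathsf R_n\in(0,\infty)$. Summing \eqref{eq:markov} over $i$ shows that $\theta_n<1$ and $\Pr(\mathcal Z_x\ge1)\to\mathsf R_n(1-\theta_n)$. This gives $\mathsf p_n$.

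If all $\zeta_\alpha\ge0$, then $Z$ tends to infinity without upward jumps. So $\mathcal Z_x\ge1$ and $\mathsf p_n(0)=0$. If all $\zeta_\alpha\le0$, then $Z$ is strictly increasing.
\end{proof}

\begin{theorem}\label{thm:law}
Under Assumptions~\ref{as:agg} and~\ref{as:noise}, for every sufficiently large $n$,
\[
\lim_{N\to\infty}\Pr(\N_{n,N}=i)=\mathsf p_n(i),\qquad i=0,1,2,\dots
\]
The law $\mathsf p_n$ has mean $\mathsf R_n$, which tends to $\mathsf R$. In particular,
\[
\limsup_{n\to\infty}\ \lim_{N\to\infty}\Pr(\N_{n,N}=1)\le\min\{\mathsf R,1/\mathsf R\}.
\]
\end{theorem}

\begin{proof}
Fix $n$; constants may depend on it. We say that an event holds with high probability if its probability tends to one as $N\to\infty$. Put $\ell=N^{-2/5}$ and $m_\pm=m_n\pm\ell$. The equilibria are the zeros of
\[
G_N(m)=m-\xi-\psi(m,P^{n,N}(m)),
\]
and they all satisfy $|m-\xi|\le\|g\|$.

\proofpart{1}{Localization}
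Empirical distribution functions have uniform error $O_P(N^{-1/2})$, so $\sup_m\|P^{n,N}(m)-P^n(m)\|=o_P(\ell)$. The admissible tuples form a convex set. By Lemma~\ref{lem:smooth}, $G_N$ therefore differs from $m-\xi-\Phi_n(m)$ by $o_P(\ell)$, uniformly on bounded sets. The latter function has the single zero $m_n$, where its slope is $\bar\gamma_n>0$. So, with high probability, all zeros of $G_N$ lie in $(m_-,m_+)$, and $\pm G_N(m_\pm)\ge\bar\gamma_n\ell/2$.

\proofpart{2}{Poisson approximation of the crossings}
Use the time variable $t=N(m-m_-)\in[0,\bar t\,]$, where $\bar t=2N\ell$. Let $\Pi^N_\alpha(t)$ count the crossings of type $\alpha$ up to time $t$. For large $N$, each sample crosses at most one midpoint, and the samples of a given row leave a cell through one end only. Conditionally on $P^{n,N}(m_-)$, the processes $\Pi^N_\alpha$ are therefore independent.

Let $p_\alpha>0$ be the mass that the relevant row of $P^n(m_n)$ gives to the cell of departure. With high probability this cell holds $Np_\alpha(1+O(\ell))$ samples. Each of them crosses, independently, at a time with sub-probability density $\lambda_\alpha(1+O(\ell))/(Np_\alpha)$ on $[0,\bar t\,]$. Here we use that $\phi$ is positive and Lipschitz. In particular, each sample crosses with probability $O(\ell)$.

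A binomial law with success probability $p$ is within $O(p)$, in total variation, of the Poisson law with the same mean \cite{BH}. So $\Pi_\alpha^N$ is conditionally within $O(\ell)$ of a Poisson process of intensity $\lambda_\alpha(1+O(\ell))$. The squared Hellinger distance between Poisson processes of intensities $\lambda$ and $\lambda'$ is at most $\int(\sqrt\lambda-\sqrt{\lambda'})^2\,dt$ \cite[Section 3.2]{Re}. Against the constant intensity $\lambda_\alpha$, this is $O(\bar t\ell^2)=O(N^{-1/5})$.

We may thus realize the $\Pi_\alpha$ on $[0,\infty)$, independently of $P^{n,N}(m_-)$, so that with high probability they agree with the $\Pi^N_\alpha$ on $[0,\bar t\,]$. With $m=m_-+t/N$, define
\[
Y(t)=N\Big[m-\xi-\psi\Big(m,\;P^{n,N}(m_-)+\frac1N\sum_\alpha\Pi_\alpha(t)\Delta_\alpha\Big)\Big],
\]
where $\psi$ is taken to be zero at non-admissible tuples. This process is adapted to the filtration generated by $P^{n,N}(m_-)$ and the $\Pi_\alpha$.

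With high probability, $Y=NG_N$ between jumps, and at a jump $NG_N$ equals one of the two one-sided limits of $Y$. Also with high probability, the arguments of $\psi$ stay within $O(\ell)$ of $(m_n,P^n(m_n))$. By Lemma~\ref{lem:smooth}, $Y$ then has slope $\gamma_n+O(\ell)>0$ between jumps, and its jumps of type $\alpha$ equal $-\zeta_\alpha+O(\ell)$.

\proofpart{3}{Comparison of the zeros}
Let $C_0=1+\max_\alpha|\zeta_\alpha|$. Fix $R>C_0$, and put $I_R=[-R,-R+C_0]$. Let $\sigma$ be the first time at which $Y\ge-R$, or $\bar t$ if there is none. With high probability $Y(\sigma)\in I_R$, and $Y$ has no zero up to time $\sigma$.

Let $Z'(t)=Z(\sigma+t)-Z(\sigma)$, and let $\Pi'(t)$ count the Poisson jumps in $(\sigma,\sigma+t]$. By the strong Markov property, $(Z',\Pi')$ is a copy of $(Z,\sum_\alpha\Pi_\alpha)$ that is independent of $Y(\sigma)$. By Step 2, with high probability,
\begin{equation}\label{eq:close}
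|Y(\sigma+t)-Y(\sigma)-Z'(t)|\le C\ell\,(t+\Pi'(t)),\qquad0\le t\le\bar t-\sigma.
\end{equation}
By Step 1, $Y(\bar t)\to\infty$ in probability. So \eqref{eq:close} forces $\bar t-\sigma\to\infty$ in probability.

Let $t_1<t_2<\cdots$ be the jump times of $\Pi'$, and put
\[
D(x)=\inf_{i\ge1}\frac{\min\{|x+Z'(t_i-)|,\,|x+Z'(t_i)|\}}{1+t_i+i}.
\]
For fixed $x$, almost surely no term vanishes, and the terms converge to $\bar\gamma_n/(1+\Lambda)>0$. Thus $D(x)>0$ almost surely. Since $D$ is $1$-Lipschitz, the functions $x\mapsto\Pr(D(x)\le\delta)$ are upper semicontinuous. They decrease to zero as $\delta\downarrow0$, and by Dini's theorem they do so uniformly on $I_R$.

By independence and \eqref{eq:close}, with high probability the paths $Y(\sigma+\cdot)$ and $Y(\sigma)+Z'$ have the same nonzero signs at time zero and on both sides of every jump up to $\bar t-\sigma$. Both increase strictly between jumps. Since $\bar t-\sigma\to\infty$, with high probability both are positive from the last of these jumps on. They therefore have the same number of zeros, and this number is $\N_{n,N}$. Consequently,
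\[
\limsup_{N\to\infty}|\Pr(\N_{n,N}=i)-\mathsf p_n(i)|\le\sup_{x\in I_R}|\Pr(\mathcal Z_x=i)-\mathsf p_n(i)|.
\]
Let $R\to\infty$ and apply Lemma~\ref{lem:levy}. Finally, $1-\theta_n\le\min\{1,1/\mathsf R_n\}$ because $\mathsf p_n(0)\ge0$. This gives $\mathsf p_n(1)\le\min\{\mathsf R_n,1/\mathsf R_n\}$.
\end{proof}

The last bound is attained when all jumps have the same sign. The next result gives conditions on the nominal game that ensure this.

\begin{corollary}\label{cor:geom}
Let Assumptions~\ref{as:agg} and~\ref{as:noise} hold, with $g(x)=x$, $q_j\ge\epsilon$ for all $j$, and $\mathcal H$ $L_0$-Lipschitz in $x$. There is $\eta_0>0$, depending only on $\beta,\epsilon,M,L_0,J$, with the following property. Suppose that each $\hat q_j$ is $\eta_0$-Lipschitz in $(x,u)$, and each $P_j$ is $\eta_0$-Lipschitz in $x$ in total variation.
\begin{itemize}
\item[i)] If every $f_j$ is nondecreasing in $m$, then
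\[
\lim_{n\to\infty}\lim_{N\to\infty}\Pr(\N_{n,N}=i)=\frac1{\mathsf R}\Big(1-\frac1{\mathsf R}\Big)^{i-1},\qquad i\ge1 .
\]
\item[ii)] If every $f_j$ is nonincreasing in $m$, then in the same iterated limit there is one equilibrium with probability $\mathsf R$, and none with probability $1-\mathsf R$.
\end{itemize}
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:levy} and Theorem~\ref{thm:law}, it suffices to show that $\zeta_{(e,l)}f_e'\ge0$. We work with \eqref{eq:V} and \eqref{eq:U} at $(m,\Gamma)=(m_n,P^n(m_n))$. Assume $\eta_0\le1$. Constants $C$ depend only on $\beta,\epsilon,M,L_0,J$.

By \eqref{eq:V}, $V$ is $C$-Lipschitz, and the rows of $\mathsf K$ are $C\eta_0$-Lipschitz in total variation. Since $\|U\|\le1/\epsilon$, equation \eqref{eq:U} shows that $U-g$ is $C\eta_0$-Lipschitz. For small $\eta_0$ we therefore have $U(x_{l+1})-U(x_l)\ge h_l/2$, where $h_l=x_{l+1}-x_l$.

Let row $e$ belong to regime $j$, and let $S\subset X_n$ be the set of states that use this row. Denote by a dot the derivative in the direction that adds $\delta_{x_{l+1}}-\delta_{x_l}$ to the row. Differentiating \eqref{eq:U} gives
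\[
\dot\psi=\int\dot{\mathsf K}U\,d\mu=\int\hat q_j\,\dot\Gamma_jU\,d\mu+\sum_i\int\dot{\hat q}_i\,\Gamma_iU\,d\mu .
\]
The first term is at least $\epsilon\mu(S)h_l/2$.

Since $\partial_{u_i}\mathcal H=\beta\hat q_i$, we have $\dot V=\beta\mathsf K\dot V+\beta\hat q_j\dot\Gamma_jV$. Invariance of $\mu$ then gives $\int|\dot V|\,d\mu\le C\mu(S)h_l$. Because $\epsilon\Gamma_i\le\mathsf K$, a bound of the same form holds for each $\int|\Gamma_i\dot V+\dot\Gamma_iV|\,d\mu$. Hence the second term has absolute value at most $C\eta_0\mu(S)h_l$. For small $\eta_0$ we conclude that $\dot\psi\ge0$, as required.
\end{proof}

\begin{example}
In Example~\ref{ex:atoms}, let $\omega$ be a centred nondegenerate Gaussian, let $\xi=0$, and let $\tau$ be small. Fine quantization alone preserves the unique equilibrium, by Theorem~\ref{thm:unique}. Replacing the law of $\omega$ by an empirical law, without quantizing, also preserves it, because Assumption~\ref{as:W} holds for every law.

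The simulated games do both, and Corollary~\ref{cor:geom} applies to them with $\mathsf R=1/(1-\Phi'(m_*))$, where $\Phi'(m_*)=\frac s2\Pr(|\omega|<\frac12)$. For $s>0$, the limiting probability of several equilibria is exactly $\Phi'(m_*)$. For $s<0$, the limiting probability of no equilibrium is $|\Phi'(m_*)|/(1+|\Phi'(m_*)|)$.
\end{example}

\section{Conclusion}

Under the Wasserstein contraction assumptions of \cite{AS}, quantization locates the equilibrium to within a constant times the mesh. With Lipschitz regularity in total variation, of any size, fine quantization also preserves uniqueness. For the rounded models of Assumption~\ref{as:agg}, refining the grid need not correct the number of equilibria. Its mean is governed by the ratio $\mathsf R$, and for the one-dimensional simulated games of Section~\ref{sec:law} its limit law is geometric, with a possible atom at zero. Multiplicity or nonexistence in such a finite model therefore does not imply the same for the nominal game.

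Theorem~\ref{thm:mean} concerns averages over $\xi$, and Theorem~\ref{thm:law} lets the sample size grow before the grid is refined. We have not determined the limit law for aggregates of higher dimension, or when the mesh shrinks with a bounded number of samples per row.

\end{document}
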